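# Cross-talk between spatial maps in an attractor network model of the hippocampus: location and order of the glass transition at high noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the attractor network of Monasson and Rosay, in which $N$ binary place cells, a fixed fraction $f$ of them active, store $\alpha N$ randomly permuted spatial maps. Its paramagnet–glass transition has been described as continuous and placed on a linear instability line. At every noise level above the clump temperature of a single map, we compute rigorously the load at which the free energy leaves its paramagnetic value. The instability line is exact at all these noise levels if and only if $f(1-f)\ge 1/6$. For sparser activity and high enough noise, the transition comes earlier and is discontinuous. It is then preceded by a phase in which the equilibrium activity is uniform, but local dynamics stays for an exponentially long time in one of exponentially many states. With the original one-dimensional parameters, this happens at every noise level above the clump temperature.

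## I. INTRODUCTION

A hippocampal place cell fires when the animal visits a particular region of its environment [2], and these regions are reassigned when the environment changes. Attractor models store many such maps in one synaptic matrix [3]. In the model of Monasson and Rosay [1], the cells are binary, the total activity is fixed, and each map is a random permutation of the cells on a grid. Replica theory gives three phases. The activity may form a clump in one map, be uniform (the paramagnet), or freeze into a pattern unrelated to any map (the glass).

The boundary between the last two phases was obtained in [1] from the linear stability of the paramagnet, as for the Hopfield model [4]. The transition was described as second order. A later review expects continuous replica symmetry breaking, as in the Sherrington–Kirkpatrick model [5]. Linear stability, however, does not detect states that appear at a finite distance from the paramagnet. Does the paramagnet actually survive up to its instability line?

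We show that the answer depends on the sparsity of the activity. At high noise the dividing value is $f=\frac12-\frac1{\sqrt{12}}\simeq0.211$, whatever the size of the place fields and the dimension of space. The value $f=0.1$ used in [1] is on the sparse side, where the network freezes earlier than predicted and in the manner of a structural glass [7].

Section II defines the model. Section III solves an auxiliary network in which one configuration is planted. Section IV deduces the position of the transition and the behavior on both sides of it, and Section V determines its order. Section VI extends the results below the clump temperature and compares them with earlier work. Technical proofs are in the Appendices. The replica method is not used.

## II. THE MODEL

### A. Definition

The place field centers $x_1,\dots,x_N$ form a regular grid on the unit torus of dimension $D\ge1$. Let $J_w$ be the indicator of the centered ball of volume $w$, with radius less than $1/2$. An environment is a uniformly random permutation $\pi$, which adds $J_w(x_{\pi(i)}-x_{\pi(j)})/N$ to the coupling $J_{ij}$. The network stores $L$ independent environments, with $L/N\to\alpha$.

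A configuration $\sigma\in\{0,1\}^N$ satisfies $\sum_i\sigma_i=fN$ and has energy $-\sum_{i<j}J_{ij}\sigma_i\sigma_j$. We fix $f\in(0,1)$ and let $N\to\infty$ through values for which $fN$ is an integer. Set

$$v=f(1-f),\qquad s_i=\frac{\sigma_i-f}{\sqrt v},\qquad R(s,s')=\frac{s\cdot s'}N .$$

Then $\sum_i s_i=0$ and $R(s,s)=1$. The overlap used in [1] is $f^2+vR$.

Every cell has the same number of neighbors. Up to a constant, the energy due to one environment is therefore $-U$, where

$$U(\pi,s)=\frac v{2N}\sum_{i\ne j}\big[J_w(x_{\pi(i)}-x_{\pi(j)})-w\big]s_is_j .$$

For $\beta=1/T$ and $\eta\in(0,\infty]$, let

$$Z=\sum_s\exp\Big[\beta\sum_{\ell=1}^LU_\eta(\pi^\ell,s)\Big],\qquad U_\eta=\min(U,\eta N),$$

and let $\mu$ be the corresponding Gibbs measure. **The model of [1] is the case $\eta=\infty$.** A finite $\eta$ penalizes clumps and leaves delocalized configurations unchanged. It lets us follow the glass transition to temperatures where a clump might hide it.

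We write $\mathcal P_L$ for the law of $R$ under $\mu\otimes\mu$, averaged over the environments.

### B. Case of a single environment

For a profile $\rho$ with values in $[0,1]$ and mean $f$, define

$$\mathcal E(\rho)=\frac12\iint(\rho(x)-f)J_w(x-y)(\rho(y)-f)\,dx\,dy,\qquad \mathcal I(\rho)=h(f)-\int h(\rho(x))\,dx,$$

where $h$ is the binary entropy. Relative to the uniform profile, the single-map free energy of [1] is $T\mathcal I-\mathcal E$. Put

$$T_\eta=\sup_{\rho\ne f}\frac{\min(\mathcal E(\rho),\eta)}{\mathcal I(\rho)} .$$

Thus $T_c:=T_\infty$ is the temperature below which a single map forms a clump.

Let $\lambda_k$, $k\in\mathbb Z^D\setminus\{0\}$, be the Fourier coefficients of $J_w$, and let $e_k$ be the associated real orthonormal modes. The uniform profile is linearly unstable below $T_0=v\max_k\lambda_k$. Small perturbations of that profile show that $T_\eta\ge T_0$.

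Moreover, $T_\eta\to T_0$ as $\eta\to0$. Along almost optimal profiles $\mathcal I\to0$, and $(\rho-f)/\sqrt{\mathcal I}$ is bounded in $L^2$ by Pinsker's inequality. Let $g$ be a weak limit. Apply the dual bound $\mathcal I\ge\int[t(\rho-f)-vt^2/2-C|t|^3]$ with $t$ equal to $\sqrt{\mathcal I}$ times an arbitrary bounded function. This gives $\|g\|_2^2\le2v$. Convolution with $J_w$ is compact, so $\limsup\mathcal E/\mathcal I\le T_0$.

**We assume $T>T_\eta$ unless stated otherwise.** Constants $c,C>0$ may depend on the model parameters and on an upper bound for the load, locally uniformly in $T$. "Exponentially small" means at most $e^{-cN}$ for some $c>0$ and all large $N$.

## III. STATISTICAL MECHANICS WITH MULTIPLE ENVIRONMENTS

### A. Average over one remapping

Define

$$\theta_k=\beta v\lambda_k,\qquad b_k=\frac{\theta_k}{1-\theta_k},\qquad B_n=\sum_kb_k^n,\qquad W(\pi,s)=\frac{e^{\beta U_\eta(\pi,s)}}{\mathbb E\,e^{\beta U_\eta(\pi,s)}} .$$

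The denominator does not depend on $s$. Also let $\xi_k(\pi,u)=N^{-1/2}\sum_ie_k(x_{\pi(i)})u_i$.

**Lemma 1.** *(a) Let $u^1,\dots,u^n$ be zero-sum vectors with uniformly bounded entries and $R(u^a,u^a)=1$, whose overlap matrix converges to $Q$. The variables $\xi_k(\pi,u^a)$ and $\beta U(\pi,u^a)$ converge jointly in law to $\xi_k^a$ and $\frac12\sum_k\theta_k[(\xi_k^a)^2-1]$. Here the vectors $(\xi_k^a)_{a\le n}$ are independent centered Gaussians with covariance $Q$.*

*(b) For some $\delta>0$, $\mathbb EW^{1+\delta}+\mathbb EW^{-\delta}\le C$.*

*(c) For some $q_1>0$, uniformly over pairs of configurations with $|R|\le q_1$,*

$$\mathbb E\,W(\pi,s)W(\pi,s')=\prod_k(1-b_k^2R^2)^{-1/2}+o(1).$$

The Gaussian limit in (a) underlies the expansion in [1], where rare remappings coherent with the configuration are discarded. Parts (b) and (c) control those remappings. In particular,

$$\frac1N\log\mathbb EZ\to\varphi_{PM}:=h(f)-\frac\alpha2\sum_k\big[\theta_k+\log(1-\theta_k)\big].$$

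This is the paramagnetic value. We measure the departure from it by

$$Y=Z/\mathbb EZ,\qquad \Delta_L=-\tfrac1N\,\mathbb E\log Y\ge0 .$$

In our notation, the instability line of [1] is $\alpha_{PM}(T)=1/B_2$.

The effect of one additional map is described by the increasing convex function

$$G(q)=\frac12\sum_k\big[b_kq-\log(1+b_kq)\big],\qquad 0\le q\le1 .\tag{1}$$

**Lemma 2.** *For a probability measure $\nu$ on configurations, let $\overline W=\sum_s\nu(s)W(\pi,s)$. For every $\epsilon>0$ there is $C_\epsilon$ such that, for large $N$ and all $\nu$ and $q\in[0,1]$,*

$$\big|\mathbb E\,\overline W\log\overline W-G(q)\big|\le\epsilon+C_\epsilon\,\nu^{\otimes2}\big[(R-q)^2\big].$$

### B. The planted network

Draw a uniform configuration $s^*$, and then independent environments with density $W(\cdot,s^*)$. Denote this law by $\mathbb P^*$, and the original law by $\mathbb P$. Under $\mathbb P^*$ the environments have density $Y$ with respect to $\mathbb P$. Given the environments, $s^*$ has law $\mu$.

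It follows that for any set $\mathcal A$ of configurations, possibly depending on the environments, and any $a>0$,

$$\mathbb E\,\mu(\mathcal A)\le e^{aN}\,\mathbb P^*(s^*\in\mathcal A)+\mathbb P(Y<e^{-aN}).\tag{2}$$

Write $Y_{\mathcal A}=Y\mu(\mathcal A)$.

**Lemma 3.** *Let $\mathcal A$ be a fixed nonempty set. Under $\mathbb P$, and under $\mathbb P^*$ given $s^*$, the variable $\log Y_{\mathcal A}$ differs from its mean by more than $tN$ with probability at most $2e^{-cN\min(t,t^2)}$. Adding one environment changes its mean by at most $C$.*

Hence the last term of (2) is exponentially small whenever $a>\limsup\Delta_L$. Lemmas 1–3 are proved in Appendix A.

We now give the planted network a noisy cue $y=\sqrt r\,s^*+z$, with $z$ a standard Gaussian vector. Define

$$\phi_L(r)=\frac1N\,\mathbb E^*\log\Big[Y\sum_s\mu(s)\,e^{\sqrt r\,y\cdot s-rN/2}\Big].$$

Let $I(r)$ be the mutual information between one standardized Bernoulli($f$) variable $s_1$ and $\sqrt r s_1+z_1$. Set

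$$\psi(r)=\frac r2-I(r),\qquad S(q)=\sup_{r\ge0}\Big[\frac{qr}2-\psi(r)\Big].\tag{3}$$

The standard identities for Gaussian channels [12] give

$$m(r):=2\psi'(r)=1-\mathbb E\,\mathrm{Var}(s_1|y_1),\qquad m'(r)=\mathbb E\big[\mathrm{Var}(s_1|y_1)^2\big].\tag{4}$$

Thus $\psi$ is convex, $S$ is continuous on $[0,1]$, $S'=m^{-1}/2$ on $[0,1)$, and $S(1)=h(f)$.

**Proposition 4.** *For all $\alpha,r\ge0$,*

$$\phi_L(r)\to\Phi(\alpha,r):=\max_{0\le q\le1}\Big[\alpha G(q)+\frac{qr}2-S(q)\Big].$$

The proof is in Appendix B.

## IV. THE PHASES

The critical load is

$$\boxed{\ \alpha_K(T)=\inf_{0<q\le1}\frac{S(q)}{G(q)}\ }\tag{5}$$

It does not depend on $\eta$. As $q\to0$ we have $S\sim q^2/4$ and $G\sim B_2q^2/4$, so $0<\alpha_K\le\alpha_{PM}$. The linear stability calculation sees only this endpoint of the infimum.

We say that $T$ is of *discontinuous type* if $\alpha_K<\alpha_{PM}$, and of *continuous type* if $S>\alpha_{PM}G$ on $(0,1]$. Theorem 2 justifies these names.

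### A. Low load: The paramagnetic phase

**Theorem 1.** *Let $T>T_\eta$.*

*(a) If $\alpha\le\alpha_K(T)$, then $N^{-1}\mathbb E\log Z\to\varphi_{PM}$. If $\alpha>\alpha_K(T)$, then $\limsup N^{-1}\mathbb E\log Z<\varphi_{PM}$.*

*(b) Let $\alpha<\alpha_K(T)$ and $\epsilon>0$. Then $\mathcal P_L(|R|\ge\epsilon)$ is exponentially small. So is the mean Gibbs weight of the configurations whose activity in a fixed cube of the torus differs from $f$ by more than $\epsilon$ in some map.*

*Proof.* (a) If $\alpha\le\alpha_K$, then $\Phi(\alpha,0)=0$. Proposition 4 and Lemma 3 give $\mathbb P^*(|\log Y|\le\epsilon N)\to1$. Hence $\mathbb P(Y\ge e^{-\epsilon N})\ge\frac12e^{-\epsilon N}$ for large $N$. Since $\epsilon$ is arbitrary, concentration under $\mathbb P$ forces $\Delta_L\to0$.

If $\alpha>\alpha_K$, then $\Phi:=\Phi(\alpha,0)>0$. Markov's inequality gives $\mathbb P(Y>e^{\Phi N/2})\to0$. Also

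$$\mathbb P\big(e^{-aN}\le Y\le e^{\Phi N/2}\big)\le e^{aN}\,\mathbb P^*\big(Y\le e^{\Phi N/2}\big)\le2e^{(a-c\Phi^2)N}.$$

Taking $a=c\Phi^2/2$ and using concentration again, we obtain

$$\liminf\Delta_L\ge c\,\Phi(\alpha,0)^2/2 .\tag{6}$$

(b) Let $Y_\epsilon=Y\mu(|R(\cdot,s^*)|\ge\epsilon)$, with $\epsilon\le1$. We claim that

$$\alpha G<S\text{ on }(0,1]\quad\Longrightarrow\quad\limsup\tfrac1N\,\mathbb E^*\log Y_\epsilon<0 .\tag{7}$$

Under this hypothesis, the maximizers in Proposition 4 tend to zero with $r$, so $\Phi(\alpha,r)=o(r)$.

Suppose the conclusion fails. By Lemma 3, along a subsequence $Y_\epsilon/Y\ge e^{-o(N)}$ with probability tending to one. A list of $e^{o(N)}$ independent samples from $\mu$ then contains, with probability tending to one, some $s$ with $|R(s,s^*)|\ge\epsilon$.

The index of $s$ and the sign of the overlap have entropy $o(N)$. Together with the list they determine $\hat s=\pm\epsilon s$, and $\mathbb E^*\|s^*-\hat s\|^2\le(1-\epsilon^2+o(1))N$. Given the environments $\boldsymbol\pi$, the list is independent of $(s^*,y)$. The capacity bound for a Gaussian channel therefore gives

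$$I(s^*;y\,|\,\boldsymbol\pi)\le o(N)+\tfrac r2(1-\epsilon^2)N .$$

On the other hand, by the definition of $\phi_L$,

$$\phi_L(r)-\phi_L(0)=\tfrac r2-\tfrac1NI(s^*;y\,|\,\boldsymbol\pi).\tag{8}$$

Thus $\Phi(\alpha,r)\ge r\epsilon^2/2$ for all $r$, a contradiction. This proves (7).

By (7) and Lemma 3, $\mathbb P^*(Y_\epsilon>e^{-cN})\le e^{-cN}$ for some $c>0$. Applying (2) to this event gives

$$\mathcal P_L(|R|\ge\epsilon)\le2e^{(a-c)N}+2\,\mathbb P(Y<e^{-aN}).\tag{9}$$

We take $a=c/2$.

Finally, a deviation of the activity in a cube has exponentially small probability for a uniform permutation. By Lemma 1(b) and Hölder's inequality, the same holds for a planted one. A union bound over the maps and (2) finish the proof. ∎

### B. High load: The onset of the glassy phase

**Theorem 2.** *Let $T>T_\eta$.*

*(a) Suppose $T$ is of continuous type. For every $\epsilon>0$ there is $\gamma>0$ such that $\mathcal P_L(|R|\ge\epsilon)$ is exponentially small for $\alpha\le\alpha_K+\gamma$.*

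*(b) Suppose $T$ is of discontinuous type. There is $q_0>0$ with the following two properties. For every $\epsilon>0$ there is $\gamma>0$ such that $\mathcal P_L(\epsilon\le|R|\le q_0)$ is exponentially small for $\alpha\le\alpha_K+\gamma$. For every $\alpha>\alpha_K$,*

$$\liminf_{N\to\infty}\ \frac1N\sum_{\alpha_KN\le L\le\alpha N}\mathcal P_L(|R|>q_0)>0 .\tag{10}$$

*(c) In the discontinuous case, for $\alpha$ slightly above $\alpha_K$, all limit points of $\Delta_L$ lie between $c(\alpha-\alpha_K)^2$ and $C(\alpha-\alpha_K)^2$.*

In case (b), overlaps of finite size appear as soon as the line is crossed, and a gap separates them from the overlaps near zero.

*Proof.* (a) The hypothesis of (7) holds at $\alpha_K$. By Lemma 3, increasing the load by $\gamma$ changes both $N^{-1}\mathbb E^*\log Y_\epsilon$ and $\Delta_L$ by at most $C\gamma$. So (9) holds with $c$ independent of small $\gamma$, and we choose $C\gamma<a<c$.

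(b) Fix $\alpha_1\in(\alpha_K,\alpha_{PM})$. By Stirling's formula, two uniform configurations have a given overlap $q$ with probability at most $\exp N[-q^2/2+O(|q|^3)+o(1)]$. Since $\alpha_1B_2<1$, Lemma 1(c) provides $q_0\in(0,q_1]$ and $c_0>0$ such that

$$\mathbb E\big[Y^2\mu^{\otimes2}(R=q)\big]=\mathbb E^*\big[Y\mu(R(\cdot,s^*)=q)\big]\le e^{N(-c_0q^2+o(1))},\tag{11}$$

uniformly in $|q|\le q_0$ and $L\le\alpha_1N$. The overlap takes at most $N+1$ values, so

$$\mathcal P_L(u\le|R|\le q_0)\le e^{N(2a-c_0u^2+o(1))}+\mathbb P(Y<e^{-aN}).\tag{12}$$

Take $u=\epsilon$, $a=c_0\epsilon^2/4$ and $C\gamma<a$. This proves the first property. Appendix C proves (10).

(c) The infimum in (5) is attained at some $q_*>0$, so $\Phi(\alpha,0)\ge(\alpha-\alpha_K)G(q_*)$. The lower bound follows from (6).

We show in Section V A that $\alpha_K(T)/T$ is nondecreasing. At load $\alpha$, therefore, $N^{-1}\mathbb E\log Z\to\varphi_{PM}$ at all temperatures at least $T'=T\alpha/\alpha_K$. By convexity in $\beta$, the lower limit at $T$ lies above the tangent to $\varphi_{PM}$ at $1/T'$. Since $\varphi_{PM}$ is smooth, this gives the upper bound. ∎

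### C. Intermediate load: The shattered phase

**Theorem 3.** *Let $T>T_\eta$ be of discontinuous type. There is $\gamma>0$ such that, for each $\alpha\in(\alpha_K-\gamma,\alpha_K)$, the following holds for some $c>0$ with probability tending to one. There are sets of configurations $\mathcal C_1,\mathcal C_2,\dots$ such that:*

1. *$\mu(\bigcup_j\mathcal C_j)\ge1-e^{-cN}$, and $\mu(\mathcal C_j)\le e^{-cN}$ for each $j$;*
2. *configurations in different sets differ in at least $cN$ cells;*
3. *every average $\bar\sigma$ of configurations from one set satisfies $N^{-1}\sum_i(\bar\sigma_i-f)^2\ge vq_0^2$.*

Consider any Markov chain that preserves $\mu$ and changes $o(N)$ cells per step, such as the Metropolis dynamics of [1]. Start it from $\mu$. By a union bound, with probability tending to one it stays in a single $\mathcal C_j$ for $e^{cN/2}$ steps. The time-averaged firing rates then differ from cell to cell, by property 3. Yet by Theorem 1 the equilibrium rates are uniform, and the activity is localized in no map.

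*Proof.* Let $Y_+=Y\mu(R(\cdot,s^*)>q_0)$. First take a load in $(\alpha_K,\alpha_1)$. Under $\mathbb P^*$ the variable $Y$ is exponentially large, so (11) gives $\mathbb E^*\mu(|R(\cdot,s^*)|\le q_0)\to0$.

The mean overlap of two independent samples from any measure is nonnegative. Hence $\mathbb E^*[Y_+/Y]\ge q_0/2-o(1)$, and concentration gives $\liminf N^{-1}\mathbb E^*\log Y_+\ge0$.

Now take $\alpha\in(\alpha_K-\gamma,\alpha_K)$. By Lemma 3 this lower limit is at least $-C\gamma$, whereas $\phi_L(0)\to0$. Put $a=(C+2)\gamma$. By Lemma 3 and (2), the configurations $s$ with

$$\mu\big(R(\cdot,s)>q_0\big)<e^{-aN}$$

have exponentially small mean weight. By (12), $\mathcal P_L(q_0/2\le R\le q_0)\le e^{-c_1N}$, with $c_1$ independent of $\alpha\le\alpha_K$. Choose $\gamma$ so that $2a<c_1$.

Draw $n=\lceil e^{2aN}\rceil$ independent centers $s^1,\dots,s^n$ from $\mu$, and define

$$\mathcal C_j=\big\{s:\ R(s,s^j)>q_0,\ \ R(s,s^i)<q_0/2\ \text{ for all }i<j\big\}.$$

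A configuration is covered if some center has overlap above $q_0$ with it and no center has overlap in $[q_0/2,q_0]$. The mean uncovered weight is thus at most $e^{-cN}+\exp(-e^{aN})+ne^{-c_1N}$. Markov's inequality gives the first half of property 1.

For $i<j$, points of $\mathcal C_i$ and $\mathcal C_j$ have overlaps with $s^i$ that differ by more than $q_0/2$. This gives property 2. Any average over $\mathcal C_j$ has overlap above $q_0$ with $s^j$, so property 3 follows from the Cauchy–Schwarz inequality.

Finally, two independent samples from $\mu(\cdot\,|\,\mathcal C_j)$ have mean overlap at least $q_0^2$. Therefore $\mu(\mathcal C_j)^2q_0^2/2\le\mu^{\otimes2}(R\ge q_0^2/2)$ for all $j$. The right side is exponentially small by Theorem 1(b). ∎

## V. PHASE DIAGRAM

### A. Shape of the critical line

The $\lambda_k$ take both signs, but

$$\sum_k\lambda_k^n\ge0\qquad\text{for all }n\ge2 .\tag{13}$$

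To see this, consider nonnegative functions on the torus that are even, and nonincreasing on $[0,1/2]$, in each coordinate. On the circle they are mixtures of indicators of centered arcs, so this class is closed under convolution. In higher dimension the same follows one coordinate at a time. The convolution power $J_w^{*n}$ is therefore largest at the origin, where it is at least its mean $w^n$. This is (13).

Taking $n$ large and odd in (13) gives $|\lambda_k|\le\max_j\lambda_j$. Hence $|\theta_k|<1$ for $T>T_0$. We have

$$2G'(q)=\sum_k\frac{q\,\theta_k^2}{(1-\theta_k)(1-(1-q)\theta_k)}=B_2q-q^2\sum_k\frac{b_k^3}{1+b_kq}.\tag{14}$$

The logarithmic derivative of each term of the first sum with respect to $\log\beta$ is

$$\frac1{1-\theta_k}+\frac1{1-(1-q)\theta_k}\ge1 .$$

So $G/\beta$ is nondecreasing in $\beta$, and $\alpha_K(T)/T$ is nondecreasing in $T$.

### B. Order of the transition

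**Theorem 4.** *For all $w$ and $D$ as in Section II, and $T>T_0$:*

*(a) If $f(1-f)\ge1/6$, every $T$ is of continuous type, and $\alpha_K=\alpha_{PM}$.*

*(b) If $f(1-f)<1/6$, then $T$ is of discontinuous type whenever $B_3/B_2<\chi:=\frac1{2v}-3$. In particular, this holds for*

$$T>T_0\,\frac{1-4f(1-f)}{1-6f(1-f)} .\tag{15}$$

*(c) For every $f$, all $T$ close enough to $T_0$ are of continuous type.*

*Proof.* Put $\tau=2f-1$ and $t=r/(4v)$. The scalar cue is equivalent to $X=t(2\sigma_1-1)+\sqrt t z_1$. Its density with respect to $\mathcal N(0,t)$ is $e^{-t/2}(\cosh X+\tau\sinh X)$, and $\mathrm{Var}(s_1|X)=(\cosh X+\tau\sinh X)^{-2}$. Symmetrizing (4) under $X\to-X$ gives

$$m'(r)=e^{-t/2}\,\mathbb E_{X\sim\mathcal N(0,t)}\left[\cosh X\ \frac{1+(1+3\tau^2)\sinh^2X}{\big(1+(1-\tau^2)\sinh^2X\big)^3}\right].\tag{16}$$

(a) The condition $v\ge1/6$ is equivalent to $1+3\tau^2\le3(1-\tau^2)$. The fraction in (16) is then less than one for $X\ne0$. Since $\mathbb E\cosh X=e^{t/2}$, we get $m(r)<r$ for $r>0$, and so $S(q)>q^2/4$ for $q>0$.

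Next,

$$\frac{b_k^3}{1+b_kq}=\frac{\theta_k^3}{(1-\theta_k)^2(1-(1-q)\theta_k)}$$

is a power series in $\theta_k$ with nonnegative coefficients. By (13) its sum over $k$ is nonnegative. Equation (14) now gives $\alpha_{PM}G(q)\le q^2/4$.

(b) Expanding (16) gives $m(r)=r+\chi r^2+O(r^3)$. Hence

$$S(q)-\alpha_{PM}G(q)=\frac{q^3}6\Big(\frac{B_3}{B_2}-\chi\Big)+O(q^4).$$

If $B_3/B_2<\chi$, this is negative for small $q>0$. Moreover $B_3/B_2\le b:=\max_kb_k=T_0/(T-T_0)$, and the inequality $b<\chi$ is (15).

(c) As $T\downarrow T_0$, we have $b\to\infty$. The coefficients $b_k\ne b$ stay bounded in $\ell^2$ and exceed $-1/2$. By (14), the quantity $r(q)=2\alpha_{PM}G'(q)$ therefore satisfies

$$\frac{r(q)}q\le1-\frac{cbq}{1+bq},\qquad r(q)\le\frac{2q}{1+bq},$$

with $c$ independent of large $b$. Since $m(r)\le r(1+Cr)$, we get $m(r(q))<q$ on $(0,1]$ for large $b$. This says that $\alpha_{PM}G'<S'$ on $(0,1)$. ∎

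### C. Choice of parameters

For $D=1$, $f=0.1$ and $w=0.05$, the values used in [1], the right side of (15) is less than $0.00624$.

Consider the profile equal to $0.85$ on an arc of length $1/16$ and to $0.05$ elsewhere. It has $\mathcal E=7.375\times10^{-4}$ and $\mathcal I<0.1126$, so $T_c>0.0065$. **With these parameters, the glass transition of the original model is discontinuous at every $T>T_c$.** It occurs strictly before the instability line and is preceded by a shattered phase.

The displacement of the line can be large. Taking $q=1$ in (5) gives $\limsup_{T\to\infty}\alpha_K/\alpha_{PM}\le4h(f)$. This is less than $0.4$ when two percent of the cells are active.

## VI. EXTENSIONS AND DISCUSSION

### A. Below the clump temperature

Below $T_c$ a single map forms a clump. Replica theory predicts that cross-talk can melt this clump into the paramagnet [1]. The next result confirms the prediction near $T_c$ and shows that the line (5) continues below $T_c$ in the original model. Its hypothesis holds for the parameters above.

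**Theorem 5.** *Suppose $T_c>T_0$, and fix $\alpha_0>0$. There are $\eta<\infty$ and $\gamma>0$, with $T_\eta<T_c-\gamma$, for which the following holds. If $T_c-\gamma\le T\le T_c$ and $\alpha_0\le\alpha\le\alpha_K(T)+\gamma$, then, outside an event of exponentially small probability, the partition functions with parameters $\infty$ and $\eta$ have ratio $1+O(e^{-cN})$. The two Gibbs measures are then exponentially close in total variation.*

*Proof.* Fix $\eta$ with $T_\eta<T_c$. Partition the torus into $M^D$ equal cubes. Let $\mathcal L$ be the set of configurations whose activity in some cube of some map differs from $f$ by more than $\epsilon$. By the block approximation of Appendix A, we can fix $M$ and $\epsilon$ so that, outside $\mathcal L$, $U\le\eta N$ in every map.

For each map $\ell$ and cube $A$, let $u^{\ell,A}$ be the centered and normalized indicator of the cells placed in $A$. Every $s\in\mathcal L$ satisfies $|R(s,u^{\ell,A})|\ge\epsilon'$ for some $\ell,A$, with $\epsilon'>0$ fixed.

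Choose $k$ with $\lambda_k$ maximal. Let $\mathcal G$ be the event that, for all $\ell,A$,

$$\frac1{L-1}\sum_{\ell'\ne\ell}\cos\xi_k(\pi^{\ell'},u^{\ell,A})\ge e^{-1/2}-\epsilon''.$$

By Lemma 1(a) and Hoeffding's inequality, $\mathbb P(\mathcal G^c)$ is exponentially small.

Now plant the model with $\eta=\infty$ at a temperature $T'\in(T_c,2T_c]$. Given $s^*$ and $\pi^\ell$, the summands are independent. By Lemma 1, their mean is $\exp[-(1+b_kR^2)/2]+o(1)$, where $R=R(s^*,u^{\ell,A})$. Since $b_k$ is bounded below, we can choose $\epsilon''$ and $c_2>0$ independent of $T'$ so that, for large $N$,

$$\mathbb E\big[\mathbf 1_{\mathcal G}Y_{\mathcal L}\big]=\mathbb P^*(\mathcal G,\ s^*\in\mathcal L)\le e^{-2c_2N}.$$

The moment bound (A1), Chernoff's inequality and a union bound give $\max_s\sum_\ell|U(\pi^\ell,s)|\le CN$, outside an exponentially unlikely event. Take $T'=T_c+\gamma$ and lower the temperature to $T$. By Markov's inequality, the contribution of $\mathcal L$ to either partition function is then at most $\exp N[\varphi_{PM}(T)+C\gamma-c_2]$.

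By Theorem 1 and Lemma 3, the partition function with finite $\eta$ is at least $\exp N[\varphi_{PM}(T)-C\gamma]$. Both bounds fail with exponentially small probability. For small $\gamma$ the set $\mathcal L$ is negligible, and outside it the two weights agree. ∎

### B. Relationship with previous studies

Earlier phase diagrams for networks storing many maps rely on replica symmetry [1,3], including the recent treatment by interpolation [6]. Rigorous results are now available for the free energy of the Hopfield model, and for its high-temperature fluctuations in generalized versions [17]. They concern patterns with independent entries. A map contributes infinitely many dependent modes, with eigenvalues of both signs, and its rare fluctuations form clumps. Lemma 1 handles these features.

Several ideas used here come from other problems. The comparison with a planted model follows [8,9]. Appendix B is a discrete version of the adaptive interpolation of Barbier and Macris [10], and can also be read as integration along the characteristics of a Hamilton–Jacobi equation [11]. The closest known counterpart of Proposition 4 is the formula for the spiked rectangular Gaussian model [14], which corresponds to a single positive mode. The constant $\frac12-\frac1{\sqrt{12}}$ is known from the detection of two unequal communities [13]. Deducing shattering from a barrier in the Franz–Parisi potential [15] follows [16].

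Two properties of the model explain the result. Each map gives all cells the same total synaptic input, so cross-talk produces no random field and a true paramagnet exists. The centered activity of a sparse cell is strongly skewed, which produces the cubic term $\chi$. When that term wins, the network behaves like a Potts or $p$-spin glass [7], although its couplings are pairwise and its cells binary.

### C. Conclusion

Above the clump temperature, the paramagnetic free energy is exact up to the load (5) and no further. For $f(1-f)\ge1/6$ this confirms the line found in [1]. For sparser activity and high enough noise the transition comes earlier and is discontinuous. Before it is reached, cross-talk already creates exponentially many long-lived states that represent no position in any map.

We have not computed the free energy inside the glass, the full boundary with the clump phase, or the exact load at which shattering begins. The appearance of large overlaps, Eq. (10), is proved on average over an arbitrarily narrow window of loads. We expect, but have not proved, that the glass has one step of replica symmetry breaking near a discontinuous transition, with a jump given by the minimizer in (5).

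## APPENDIX A: ESTIMATES FOR ONE RANDOM ENVIRONMENT

### 1. Quadratic forms

Let $u$ be a uniformly random arrangement of bounded numbers with mean $\bar u$. Its entries are negatively associated [18]. Hoeffding's bound, applied separately to positive and negative coefficients, gives

$$\Big\|\sum_ia_i(u_i-\bar u)\Big\|_p\le C\sqrt p\,|a|,\qquad p\ge2,$$

where $|a|$ is the Euclidean norm.

If $\bar u=0$ and $\Gamma$ has zero diagonal, then, with $\|\cdot\|_F$ the Frobenius norm,

$$\|u^{\mathsf T}\Gamma u\|_p\le Cp\,\|\Gamma\|_F .\tag{A1}$$

Indeed, $u^{\mathsf T}\Gamma u$ is four times the average, over subsets $H$ of the indices, of $\sum_{j\notin H}g_ju_j$, where $g_j=\sum_{i\in H}\Gamma_{ij}u_i$. The linear bound and Minkowski's inequality give $\|\,|g|\,\|_p\le C\sqrt p\,\|\Gamma\|_F$.

Condition on the entries in $H$ and center the remaining ones. The centered sum has $L^p$ norm at most $C\sqrt p\,\|\,|g|\,\|_p$. The centering term is at most $|g|\,|H^c|^{-1/2}|\sum_{j\notin H}u_j|$, which is controlled by the linear bound and the Cauchy–Schwarz inequality. This proves (A1).

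### 2. Proof of Lemma 1

Partition the torus into $M^D$ equal cubes. Let $\kappa_M$ be the average of $J_w(x-y)-w$ over pairs of cubes, and define $U_M$ as $U$ with this kernel.

The difference $U-U_M$ is a quadratic form whose matrix has Frobenius norm at most $\epsilon_M$ for large $N$, where $\epsilon_M\to0$. Thus $|U-U_M|\le\epsilon_MN$ always. By (A1), $U-U_M$ is small in $L^2$, and for each fixed $t$,

$$\mathbb E\,e^{t|U-U_M|}\le2\tag{A2}$$

when $M$, and then $N$, is large.

*(a)* Let $\zeta_A=N^{-1/2}\sum_{i:\,x_{\pi(i)}\in A}u_i$. Since $\kappa_M$ is constant on the diagonal,

$$U_M=\frac v2\Big[\sum_{A,A'}\kappa_M(A,A')\zeta_A\zeta_{A'}-\mathrm{Tr}\,\kappa_M\Big].$$

The combinatorial central limit theorem [19] applies to every linear combination of the $\zeta_A^a$, because its summands are $O(N^{-1/2})$. So these variables converge jointly to the integrals of $\mathbf 1_A-M^{-D}$ against $n$ white noises with correlation matrix $Q$.

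The kernel $\kappa_M$ annihilates constants. Hence $U_M$ converges to $v/2$ times the double Wiener integral of $\kappa_M$. Let $M\to\infty$, and approximate the $e_k$ by their block averages in the same way. This proves (a). The cutoff $\eta N$ does not affect convergence in law.

*(b), (c)* By (A1), $\mathbb Ee^{c|U|}\le C$. It remains to show that

$$\mathbb E\exp\Big[(1+\delta)\beta\sum_{a=1}^nU_\eta(\pi,s^a)\Big]\le C\tag{A3}$$

for $n=1$, and for $n=2$ with small overlap. Choose $\delta>0$ small, with $(1+\delta)^3\beta T_\eta<1$.

Give each cell the color $(\sigma_i^a)_{a\le n}$. The overall color frequencies $\nu$ are bounded below. Let cube $A$ contain $N_A$ cells, with frequencies $\nu_A$, and set $\mathcal D=\sum_AN_A\,\mathrm{KL}(\nu_A\|\nu)$.

The table of color counts has $d=(M^D-1)(2^n-1)$ free entries. By Stirling's formula, a table with all $\nu_A\ge\nu/2$ has probability at most $CN^{-d/2}e^{-\mathcal D}$. Every other table has probability at most $N^Ce^{-\mathcal D}$ and satisfies $\mathcal D\ge cN$. Also, $\mathcal D$ is at least $c/N$ times the squared distance of the table from its mean. Summing over tables gives

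$$\sup_N\mathbb E\,e^{t\mathcal D}<\infty\qquad\text{for every }t<1.\tag{A4}$$

For $n=1$, let $\rho_A$ be the activity in $A$. On $A$, define

$$\hat\rho=f+\frac{N_A}{\max_{A'}N_{A'}}(\rho_A-f).$$

This profile takes values in $[0,1]$ and has mean $f$. Convexity gives $N\mathcal I(\hat\rho)\le\mathcal D$, while $U_M=(1+o(1))N\mathcal E(\hat\rho)+O(1)$. By the definition of $T_\eta$,

$$\min(U_M,\eta N)\le(1+o(1))\,T_\eta\mathcal D+C.\tag{A5}$$

For $n=2$ and small $|R|$, every law $\nu'$ on $\{0,1\}^2$ satisfies

$$\mathrm{KL}(\nu'_1\|\nu_1)+\mathrm{KL}(\nu'_2\|\nu_2)\le(1+\delta)\,\mathrm{KL}(\nu'\|\nu),\tag{A6}$$

where subscripts denote marginals. At $R=0$ the law $\nu$ is a product, and the inequality holds with factor one. So does the corresponding inequality between Hessians at that product law.

In a small fixed neighborhood of the product law, (A6) follows by continuity of the Hessians, since both sides vanish to first order at $\nu'=\nu$. Outside that neighborhood the right side is bounded below, and (A6) follows by uniform continuity in $R$.

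Hölder's inequality with (A2) and (A4)–(A6) now proves (A3), and hence (b). It also gives the uniform integrability needed to compute $\mathbb EW(\pi,s)W(\pi,s')$ from (a) along any sequence of converging overlaps. The Gaussian integral is the product in (c). ∎

### 3. Proof of Lemma 2

The left side is bounded, by Lemma 1(b). It therefore suffices to prove that it tends to zero along sequences for which $q$ converges and $\nu^{\otimes2}[(R-q)^2]\to0$.

Let $W_\infty$ be the limit of $W$ given by Lemma 1. Write its Gaussian variables as $\xi_k=\sqrt q\,z_k+\sqrt{1-q}\,z_k'$. Apply Lemma 1(a) to independent samples from $\nu$. For each $K$, all moments of $\nu[\min(W,K)]$ converge to those of $\mathbb E[\min(W_\infty,K)\,|\,z]$.

By Lemma 1(b) we may remove the truncation, and $\overline W\log\overline W$ is uniformly integrable. Its mean thus converges to the relative entropy of the law of $z$ tilted by $W_\infty$.

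Under this tilt the $\xi_k$ are independent centered Gaussians of variance $1+b_k$. So the $z_k$ are independent centered Gaussians of variance $1+b_kq$, and the relative entropy is $G(q)$. ∎

### 4. Proof of Lemma 3

Removing environment $\ell$ lowers $\log Y_{\mathcal A}$ by $X=\log\nu[W(\pi^\ell,\cdot)]$, where the probability measure $\nu$ depends only on the other environments. Conditionally on them, $\mathbb Ee^X=1$, and Jensen's inequality gives $\mathbb Ee^{-\delta X}\le C$.

Hence $\mathbb Ee^{c|X|}\le C$. By Hölder's inequality and Lemma 1(b), the same holds for a planted environment. This bounds the change in the mean.

When the environments are revealed successively, the martingale increments of $\log Y_{\mathcal A}$ are differences of conditional expectations of these variables $X$. They have uniformly bounded conditional exponential moments, and Bernstein's inequality for martingales applies. ∎

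## APPENDIX B: FREE ENERGY OF THE PLANTED NETWORK

Let $\langle\cdot\rangle$ denote the posterior average given the environments and the cue. The planted configuration and independent posterior samples are exchangeable. By (8) and the vector form of the first identity in (4),

$$2\phi_L'(r)=q_L(r):=\mathbb E^*\langle R\rangle .$$

The function $q_L$ is nondecreasing, with values in $[0,1]$.

### 1. Initial condition

Couple $s^*$ to a vector $\tilde s$ of independent standardized Bernoulli variables so that they differ in $O(\sqrt N)$ entries on average. Their difference has entropy $o(N)$. Given this difference, the two cues are translates of each other, so their differential entropies differ by $o(N)$. By (8), $\phi_0(r)\to\psi(r)$, locally uniformly in $r$.

### 2. Concentration of the overlap

Put $t=\sqrt r$ and

$$F(t)=t^2+\frac1N\log\Big[Y\sum_s\mu(s)e^{tz\cdot s+t^2s^*\cdot s}\Big],\qquad V=\frac{(z+2ts^*)\cdot s}N .$$

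Then $F'=2t+\langle V\rangle$ and $F''\ge N\langle(V-\langle V\rangle)^2\rangle$. The mean posterior variance of $V$ therefore has integral $O(1/N)$ on compact intervals.

The conditional law of $F(t)$ given $s^*$ does not depend on $s^*$. Its variance is $O(1/N)$, by the increment bound of Appendix A 4, the Efron–Stein inequality and the Gaussian Poincaré inequality. With $\bar F=\mathbb E^*F$, convexity gives

$$|F'(t)-\bar F'(t)|\le\bar F'(t+d)-\bar F'(t-d)+\frac1d\sum_{u\in\{t-d,\,t,\,t+d\}}|F(u)-\bar F(u)|.$$

Square, integrate and take $d=N^{-1/3}$. The total variance of $V$ under $\mathbb E^*\langle\cdot\rangle$ then has integral $O(N^{-1/3})$ on compact subintervals of $(0,\infty)$.

Gaussian integration by parts and exchangeability give

$$\mathrm{Cov}\big(R(s,s^*),V\big)=t\Big[2\,\mathrm{Var}\,R-\mathrm{Cov}\big(R(s^1,s^*),R(s^1,s^2)\big)\Big]\ge t\,\mathrm{Var}\,R .$$

Thus $\mathrm{Var}\,R\le\mathrm{Var}\,V/r$.

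Given the observations, a new planted environment has density $\langle W\rangle$. Hence $N(\phi_{L+1}-\phi_L)$ is the mean of $\langle W\rangle\log\langle W\rangle$, with the new permutation uniform. Lemma 2 gives

$$N\big[\phi_{L+1}(r)-\phi_L(r)\big]=G(q_L(r))+\varepsilon_L(r).\tag{B1}$$

Here $\int|\varepsilon_L|\,dr\to0$ on compact subintervals of $(0,\infty)$, uniformly in $L\le CN$.

### 3. Upper bound

Choose $r_L$ uniformly in $[r+\epsilon,r+2\epsilon]$. For $\ell=L-1,\dots,0$, define

$$p_\ell=q_\ell(r_{\ell+1}),\qquad r_\ell=r_{\ell+1}+\tfrac2NG'(p_\ell).$$

Since $q_\ell$ and $G'$ are nondecreasing, no step decreases distances. Every $r_\ell$ therefore has density at most $1/\epsilon$ and lies in a fixed compact subinterval of $(0,\infty)$. So the errors in (B1) vanish on average.

By (B1) and the convexity of $\phi_\ell$,

$$\phi_{\ell+1}(r_{\ell+1})\le\phi_\ell(r_\ell)+\tfrac1N\big[G(p_\ell)-p_\ell G'(p_\ell)+\varepsilon_\ell(r_{\ell+1})\big].$$

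Sum over $\ell$ and use $\psi(r_0)=\max_q[qr_0/2-S(q)]$. Up to an error of mean $o(1)$,

$$\phi_L(r_L)\le\max_q\Big\{\frac{qr_L}2-S(q)+\frac1N\sum_{\ell<L}\big[G(p_\ell)+(q-p_\ell)G'(p_\ell)\big]\Big\}.$$

Each square bracket is at most $G(q)$, by convexity. Since $\phi_L$ is $\frac12$-Lipschitz, letting $N\to\infty$ and then $\epsilon\to0$ gives $\limsup\phi_L(r)\le\Phi(\alpha,r)$.

### 4. Lower bound

Fix $q$, and use instead $r_\ell=r_{\ell+1}+2G'(q)/N$. The convexity of $G$ and of $\phi_\ell$ gives

$$N\big[\phi_{\ell+1}(r_{\ell+1})-\phi_\ell(r_\ell)\big]\ge G(q)-qG'(q)+\varepsilon_\ell(r_{\ell+1})-G'(q)\big[q_\ell(r_\ell)-q_\ell(r_{\ell+1})\big].$$

The last bracket has mean $O(1/(\epsilon N))$, because $q_\ell$ is bounded and monotone. Summing over $\ell$ and passing to the limit as before,

$$\liminf\phi_L(r)\ge\psi\big(r+2\alpha G'(q)\big)+\alpha\big[G(q)-qG'(q)\big]\ge\alpha G(q)+\frac{qr}2-S(q).$$

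This proves Proposition 4. ∎

## APPENDIX C: APPEARANCE OF LARGE OVERLAPS

It suffices to prove (10) for $\alpha\le\alpha_1$. Put $p_L=\mathcal P_L(|R|>q_0)$, and suppose that the average in (10) tends to zero along a subsequence.

By Lemma 3, along a further subsequence $\Delta_{\lfloor xN\rfloor}$ converges uniformly on $[\alpha_K,\alpha]$ to a Lipschitz function $\Delta(x)$. By Theorem 1, $\Delta(\alpha_K)=0$ and $\Delta(\alpha)>0$.

Apply (12) with $a=\Delta_L+\epsilon$ and $u^2=3a/c_0$, and let $\epsilon\to0$. Uniformly in $L\le\alpha N$,

$$\int_{|R|\le q_0}R^2\,d\mathcal P_L\le C\Delta_L+o(1).$$

For a new uniform environment and $K\ge1$, let $X=\mu[\min(W,K)]$. Lemma 1(b) gives $\mathbb EX\ge1-CK^{-\delta}$ and $\mathbb EX^{-\delta}\le C$. Split $\mathbb EX^2$ according to whether $|R|\le q_0$, and use Lemma 1(c). We obtain

$$\mathbb E(X-1)^2\le\omega_L:=C\Delta_L+K^2p_L+CK^{-\delta}+o(1).$$

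Now

$$-\log X\le1-X+2(X-1)^2+|\log X|\,\mathbf 1_{\{X<1/2\}}.$$

The event $X<1/2$ has probability at most $4\omega_L$, and $-\log X$ has an exponential upper tail. Therefore

$$N(\Delta_{L+1}-\Delta_L)\le-\mathbb E\log X\le C\,\omega_L\log(2+1/\omega_L).$$

Sum over an interval of loads, and let $N\to\infty$ and then $K\to\infty$. The terms $p_L$ disappear by assumption, leaving

$$\Delta'\le C\,\Delta\log(2+1/\Delta)\quad\text{almost everywhere.}$$

The integral of $1/[u\log(2+1/u)]$ diverges at zero. So $\Delta$ cannot leave zero, which contradicts $\Delta(\alpha)>0$. ∎
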